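# A SHORT PROOF OF CONVEXITY IN THE NUMBER OF SET-UPS FOR THE WAGNER-WHITIN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tunçel and Jackson showed that the minimum cost in the Dynamic Lot Size (DLS) model is convex in the number of set-ups when demands and holding costs are nonnegative and unit production costs are stationary. We give a short, self-contained proof. Once its first and last lots are set aside, a plan with $m+1$ set-ups has as many lots as a plan with $m-1$. The termwise minimum and maximum of the two then give the plans with $m$ set-ups that are needed. No schedules are merged and no crossing point has to be found. An example shows that positive demands and holding costs do not ensure strict convexity.

**Keywords:** lot sizing, convexity, Monge inequality.

---

Let $Y_n(m)$ be the least cost of a plan with exactly $m$ set-ups in the $n$-period Dynamic Lot Size (DLS) model of Wagner and Whitin [WW58]. Tunçel and Jackson [TJ91] proved that $Y_n$ is convex if unit production costs are stationary. In this note we derive their theorem, with no added hypothesis, by taking the minimum and the maximum of two sequences.

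Three kinds of proof are available. The original one merges two schedules and deals out their production periods alternately. The second treats the more general problem of shortest paths with a given number of edges in a Monge graph, and exchanges the tails of two paths at a suitable point. See Bein, Larmore and Park [BLP92] and Aggarwal, Schieber and Tokuyama [AST94], and see Wan [Wa24, Section 3] for the most direct version known to us. The third rests on the integrality of a linear program; see Aghezzaf and Wolsey [AW92] for lot sizing and Brank and Hočevar [BH26] for the related interval stabbing problem.

Taking termwise minima and maxima is a standard device of lattice programming (Topkis [To78]). The closest use of it that we know is by Chi and Lian [CL26], whose Lemma 4.3 is the general Monge form of inequality (3) below. They align paths with $q$ and $q+1$ edges at one end to prove interlacing, and they quote convexity from [BLP92]. Our contribution is only the observation that, if the longer of two plans is trimmed at *both* ends, one application of the device gives convexity itself.

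We first fix the notation. For $j\in\{1,\dots,n\}$, period $j$ has demand $d_j\ge 0$, unit holding cost $h_j\ge 0$, unit production cost $c_j$ and set-up cost $K_j$. For $1\le s<t\le n+1$, the *lot* $(s,t)$ is a set-up in period $s$ that supplies periods $s,\dots,t-1$. With empty sums read as zero, its cost is

$$w(s,t)=K_s+\sum_{k=s}^{t-1}d_k\,(c_s+h_s+\dots+h_{k-1}).$$

A strictly increasing sequence $x=(x_1,\dots,x_r)$ in $\{1,\dots,n+1\}$ has $i$-th lot $(x_i,x_{i+1})$ and cost

$$W(x)=\sum_{i=1}^{r-1}w(x_i,x_{i+1}).$$

A *plan with $m$ set-ups* is such a sequence of $m+1$ terms that runs from $1$ to $n+1$, and $Y_n(m)$ is the least cost of such a plan. This is the function defined in [TJ91]: the interior terms of a plan form their set $S$, and $W$ is the sum of their fixed order, holding and production costs. We write $(1,x)$, $(x,n+1)$ and $(1,x,n+1)$ for $x$ with the indicated terms attached.

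Some condition on the $c_j$ is needed, as a three-period counterexample in [TJ91] shows. We now prove their main result.

**Theorem 1** ([TJ91]). *If $d_j\ge0$, $h_j\ge 0$ and $c_j=c$ for all $j$, then $Y_n$ is convex on $\{1,\dots,n\}$; that is,*

$$Y_n(m-1)+Y_n(m+1)\ge 2Y_n(m),\qquad 2\le m\le n-1. \tag{1}$$

**Proof:** Let $a$ and $(1,b,n+1)$ be optimal plans with $m-1$ and $m+1$ set-ups. Both $a$ and $b$ have $m$ terms. Put

$$l_i=\min\{a_i,b_i\},\qquad u_i=\max\{a_i,b_i\},\qquad i=1,\dots,m.$$

Like $a$ and $b$, the sequences $l$ and $u$ are strictly increasing. Since $a_1=1$ and $a_m=n+1$, the sequence $l$ runs from $1$ to $b_m$, and $u$ runs from $b_1$ to $n+1$. So $(l,n+1)$ and $(1,u)$ are plans with $m$ set-ups, and

$$\begin{aligned}2Y_n(m)&\le w(1,b_1)+W(l)+W(u)+w(b_m,n+1),\\ Y_n(m-1)+Y_n(m+1)&=w(1,b_1)+W(a)+W(b)+w(b_m,n+1).\end{aligned}\tag{2}$$

It remains to see that

$$W(l)+W(u)\le W(a)+W(b). \tag{3}$$

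This holds lot by lot. Name the $i$-th lots of $a$ and $b$ as $(s,t)$ and $(s',t')$, in an order for which $s\le s'$. If $t\le t'$, they are also the $i$-th lots of $l$ and $u$. Otherwise the $i$-th lots of $l$ and $u$ are $(s,t')$ and $(s',t)$. The only change is then that periods $t',\dots,t-1$ are supplied from $s'$ instead of $s$, which saves

$$(h_s+\dots+h_{s'-1})(d_{t'}+\dots+d_{t-1})\ge 0. \tag{4}$$

Summing over $i$ gives (3). □

**Example 1:** Let $n=10$ and $m=5$, and apply the construction to the plans $(1,4,6,7,11)$ and $(1,2,3,8,9,10,11)$. We center the shorter plan above the longer one, sort each column, and give one overhanging term to each row:

$$\begin{array}{ccccccc} &1&4&6&7&11& \\ 1&2&3&8&9&10&11\end{array}\qquad\longrightarrow\qquad\begin{array}{ccccccc} &1&3&6&7&10&11\\ 1&2&4&8&9&11& \end{array}$$

Each new row has five set-ups. This pair arises neither from alternate dealing nor from a single exchange of tails. □

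The same proof covers costs without speculative motives, the setting of van Hoesel and Wagelmans [HW00]. We do not claim this extension as new; it also follows from the results on Monge graphs cited above.

**Corollary 1.** *If $d_j\ge0$ for all $j$ and $c_j+h_j\ge c_{j+1}$ for all $j<n$, then $Y_n$ is convex on $\{1,\dots,n\}$.*

**Proof:** The hypotheses of Theorem 1 were used only in (4). For general unit costs, the first factor there becomes

$$c_s-c_{s'}+h_s+\dots+h_{s'-1}=\sum_{j=s}^{s'-1}(c_j+h_j-c_{j+1}),$$

which is nonnegative. □

Corollary 2 of [TJ91] asserts that the convexity in Theorem 1 is strict whenever all $h_j$ and $d_j$ are positive. That assertion needs a further hypothesis.

**Example 2:** Let $n=4$, and let $d_j=h_j=1$, $c_j=0$ and $K_j=K$ for all $j$. A lot that supplies $p$ periods costs $K+p(p-1)/2$. Hence $Y_4(2)=2K+2$, $Y_4(3)=3K+1$ and $Y_4(4)=4K$, so (1) is an equality at $m=3$. □

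In this example the optimal plans with two and four set-ups both produce in period 3. Such an overlap is the only obstacle.

**Corollary 2.** *Let $d_j>0$, $h_j>0$ and $c_j=c$ for all $j$, and let $2\le m\le n-1$. If some optimal plans with $m-1$ and $m+1$ set-ups share no production period other than period 1, then (1) is strict at $m$.*

**Proof:** Use these plans in the proof of Theorem 1. Then $a_i\ne b_i$ for all $i$, while $a_1<b_1$ and $a_m>b_m$. So $a_i<b_i<b_{i+1}<a_{i+1}$ for some $i$. For that $i$, both factors in (4) are positive. □

We close by comparing the proof of Theorem 1 with the earlier ones. The proof in [TJ91] rewrites the holding cost in terms of the latest set-up up to each period, compares these set-ups across four schedules, and treats shared production periods separately. None of these steps occurs here, and no integrality theorem is used. The tail exchange is the shortest earlier proof that we know. Applied to the DLS model, it needs the same computation (4). It also needs a crossing argument, which shows by an extremal choice of index that some lot of the longer plan lies inside a lot of the shorter one, at a position where the exchange leaves $m$ set-ups in each. That argument is brief, but it is the combinatorial core of the proof, and it is the step that we remove. Here the new plans are given by a formula, the number of set-ups is read off from their lengths, and (3) holds wherever and however often the two plans cross.
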